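# The Sharp Accuracy of Convex Nearest-Curve Criteria for the Expected Shortfall Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** An expected shortfall regression can be tuned by its absolute distance to a pilot statistic computed at the $J$ nearest curves. We determine how accurate such a criterion can be when it uses only the $J$ responses. The tail level is fixed. The responses are first taken i.i.d., with value at risk in a known bounded interval and a bounded second moment above it. The smallest worst-case bias of a score convex in the forecast then has exact order $1/(J\log J)$. On atomless laws, the absolute error attains this order with a nonrandomised pilot, whereas the squared error cannot beat order $1/J$ with any pilot. More generally, if the slope of the score must have signal-to-noise ratio above $\gamma\le e^{-2}$, the exact order is $1/(\sqrt{Jk}\log k)$, where $k=\min\{J,\log(1/\gamma)\}$. We also treat quasi-associated functional series with exponentially decaying covariances, under small-ball and continuity conditions. As the sample size grows, the same rate, with $k=\min\{J,\log M\}$, governs the shift preferred by the best absolute-error criterion summed over a large fixed number $M$ of curves.

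**Keywords:** expected shortfall regression; functional data; elicitability; median bias; nearest neighbours; weighted polynomial approximation; quasi-association

**MSC:** 62G05; 62G08; 62R10; 62M10; 41A10

## 1. Introduction

Choosing between risk forecasts requires a loss function. The Value at Risk (VaR) has one, but the Expected Shortfall (ES) does not minimise the expectation of any score of a single observation (Gneiting [2]). Ait-Hennani et al. [1] meet this difficulty when selecting the bandwidths of their functional ES estimator. Their rule (15) sums the absolute differences between the estimator and a local empirical shortfall, built from the $J$ closest curves and an estimated VaR. This suggests a question. *If the pilot uses the $J$ neighbouring responses alone, how accurate can the rule be? Would another convex loss do better than the absolute error?*

The usual remedy is to score VaR and ES jointly (Fissler and Ziegel [3]). Backtests without a VaR forecast exist under regression or time series models [4,5]. Closest to our question, Casalaina-Martin et al. [6] introduced scores of several observations and studied exact elicitability. Frongillo et al. [7] applied such scores to neighbouring design points. Bartl and Eckstein [8] use blockwise empirical shortfalls for robust estimation. None of these works gives the best accuracy attainable with $J$ responses.

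The obstacle is that ES, as a function of the law, has a corner when the support has a gap at the VaR. Hirano and Porter [9] showed that corners preclude locally asymptotically mean-unbiased or quantile-unbiased estimation. For the mean, the quantitative theory rests on Bernstein's rate $1/J$ for approximating $|u|$ by polynomials [10], as in Lepski et al. [11] and Cai and Low [12]. The absolute error targets a median, for which we know of no corresponding rate.

The main goal of this paper is to find that rate. It is $1/(J\log J)$, and no convex score improves on it. We also obtain the whole trade-off between accuracy and noise. The logarithm comes from approximation with the weight $e^{-|a|}$, where logarithmic rates go back to Freud et al. [13]; see also Lubinsky [14]. The generating function we use is that of the Mittag-Leffler polynomials; compare Bizeul and Klartag [15]. The new steps are a construction that produces this weight wherever the corner lies, and a lower bound for arbitrary convex scores.

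Section 2 gives the framework and the pilot. Section 3 contains the main results, and Section 4 compares them with the empirical pilot. Section 5 concludes. The lemmas are proved in Appendix A.

## 2. Methodology

### 2.1. The Functional Time Series Framework

Let $(X_i,Y_i)$ be a strictly stationary, square integrable sequence in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space with a fixed orthonormal basis. Let $\lambda_{i,j}$ be the sum of the absolute covariances between the coordinates of $(X_i,Y_i)$ and those of $(X_j,Y_j)$. Quasi-association [16,17] means that
$$|\mathrm{Cov}(f,g)|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in A}\sum_{j\in B}\lambda_{i,j}\tag{1}$$
whenever $f,g$ are $\ell^1$-Lipschitz functions of finitely many coordinates of the pairs indexed by disjoint finite sets $A,B$. By dominated convergence, (1) extends to bounded functions that are Lipschitz for the distance $\sum_i(\|x_i-x_i'\|+|y_i-y_i'|)$.

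We write $F^x$ for the law of $Y$ given $X=x$. The vector $\mathbf Y_n(x)\in\mathbb R^J$ lists the responses of the $J$ curves among $X_1,\dots,X_n$ closest to $x$, by increasing distance, with ties broken by index.

### 2.2. Model and Scores

Fix $p\in(0,1)$. We use the formula
$$p\,ES(F)=\min_t\{pt+\mathbb E_F(Y-t)_+\},\tag{2}$$
where the minimum is attained at every $(1-p)$-quantile [18]. Put $CES_p(x)=ES(F^x)$.

Let $\mathcal F$ be the class of laws with a $(1-p)$-quantile in $[0,1]$ and $\mathbb E(Y-1)_+^2\le1$. Other known bounds reduce to these by an affine change. Let $\mathcal F_0\subset\mathcal F$ consist of the laws on $[0,1]$ with a density bounded by $4$.

A *convex score* is a function $S(z,\mathbf y)$, convex in the forecast $z\in\mathbb R$ and measurable in $\mathbf y\in\mathbb R^J$. It may also use an independent random variable. Let $V(z)$ be its right derivative in $z$, evaluated at $\mathbf Y\sim F^{\otimes J}$. We assume that $V(z)$ is integrable for the laws considered.

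**Definition 1.** The score has *accuracy $\varepsilon$ with margin $\gamma\ge0$* on a class of laws if, for each $F$ in the class and both signs,
$$\pm\,\mathbb E\,V(ES(F)\pm\varepsilon)>\gamma\,\|V(ES(F)\pm\varepsilon)\|_2 .\tag{3}$$
The right side is read as $0$ when $\gamma=0$.

For $\gamma=0$, the infimum of such $\varepsilon$ is the worst-case distance between ES and a minimiser of the expected score. For $\gamma>0$, an average over order $\gamma^{-2}$ independent groups reveals the signs in (3). For the absolute error $|z-T(\mathbf y)|$, we have $\mathbb EV(z)=2\mathbb P(T\le z)-1$ and $\|V(z)\|_2=1$.

### 2.3. The Pilot

For $F\in\mathcal F$ and $t\in[0,1]$, put
$$\Phi_t(y)=pt+(\min(y,1)-t)_+\in[0,1],\qquad L(t)=\mathbb E\Phi_t(Y),\qquad\tau=\mathbb E(Y-1)_+ .$$
The function $L$ is convex, with right derivative $L'(s)=p-\mathbb P(Y>s)$ and $L(1)=p$. By (2),
$$p\,ES(F)=\tau+\min L=p+\tau-\int_0^1L'(s)_+\,ds.\tag{4}$$

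We first build an estimator of a positive part. Take integers $2\le q\le m$. The expansion
$$\exp\Big(\frac{4ia}{\pi}\operatorname{artanh}\omega\Big)=\sum_{j\ge0}P_j(a)\omega^j,\qquad|\omega|<1,$$
defines polynomials $P_j$ of degree at most $j$. Set
$$R(a)=\operatorname{Re}\frac1{2\pi}\int_{|\xi|\le(\log q)/\pi}\ \sum_{j=0}^qP_j(a)\tanh^j\Big(\frac{\pi\xi}4\Big)\frac{d\xi}{(2+i\xi)^2}.$$
Obtain $\widehat R(\chi_1,\dots,\chi_m)$ from $R$ by replacing each power $a^j$ with the average of the products of $j$ distinct variables. Put
$$H(\chi_1,\dots,\chi_{2m})=\widehat R(\chi_1,\dots,\chi_m)\prod_{i=m+1}^{2m}(1+2\chi_i/m).$$

Now let $m=\lfloor J/7\rfloor$ and $b=\sqrt{mq}/2$. Take seven disjoint blocks $B_1,\dots,B_7$ of $m$ responses, and define the positive weights
$$\widehat w_j(t)=\prod_{i\in B_j}\Big(1-\frac bm\Phi_t(Y_i)\Big),\qquad W=\int_0^1\widehat w_1\int_0^1\widehat w_2,\qquad W'=\int_0^1\widehat w_5\int_0^1\widehat w_6 .$$

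For $s,t,t'\in[0,1]$, define $\theta=\theta(s,t,t')$ so that $s+\theta$ is whichever of $t,t'$ is farther from $s$. Let $H_{s,\theta}$ be $H$ evaluated at
$$\chi_i=b\theta(p-\mathbf 1\{Y_i>s\})/8,\qquad i\in B_3\cup B_4 .$$
Let $\widehat\tau$ and $\widehat L'(s)$ be the empirical versions of $\tau$ and $L'(s)$ on $B_3$. Put
$$A(t,t')=p+\widehat\tau-\int_0^1\Big(\widehat L'(s)\mathbf 1_{\theta<0}+\frac{8H_{s,\theta}}{b|\theta|}\Big)ds,\qquad N=\frac1p\iint\widehat w_1(t)\widehat w_2(t')A(t,t')\,dt\,dt' .$$
This is well defined because $1/|\theta|$ is integrable on $[0,1]^3$.

Finally, match the $m!$ orderings of block $B_7$ with the midpoints of $m!$ equal subintervals of $[-1,1]$, and let $\zeta$ be the midpoint observed. The pilot is
$$T=\frac{N+4K\varepsilon_0W'\zeta}{W},\qquad\varepsilon_0=\frac{C_0}{b\log q},\qquad K=e^{C_1q},\tag{5}$$
with the constants $C_0,C_1$ of Lemma 3. The term in $\zeta$ is the familiar dithering device, which turns an expectation into a probability.

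## 3. Main Results

Throughout, $c$ and $C$ are positive constants depending at most on $p$, and
$$\varrho(J,k)=\frac1{\sqrt{Jk}\,\log k}.$$
For the regression result, fix distinct curves $x_1,\dots,x_M$. Put $\phi_l(r)=\mathbb P(\|X-x_l\|\le r)$ and $U_{i,l}=\phi_l(\|X_i-x_l\|)$, and consider the following assumptions.

**(H1)** Each $\phi_l$ is Lipschitz, with $\phi_l(0)=0$ and $\phi_l(r)>0$ for $r>0$.

**(H2)** The map $x\mapsto F^x$ is weakly continuous at each $x_l$, and $F^{x_l}$ is an atomless member of $\mathcal F$.

**(H3)** For some $\kappa>0$ and all $l,l'$, $\ \sup_{i\ne j}\mathbb P(U_{i,l}\le s,\,U_{j,l'}\le s)=O(s^{1+\kappa})$ as $s\to0$.

**(H4)** The sequence is quasi-associated, and $\lambda_{i,j}$ decays exponentially in $|i-j|$.

*Comments on the hypotheses.* These assumptions are used only in Theorem 2. Condition (H4) is the dependence assumption of [1]. For $l=l'$, (H3) is their joint small-ball condition with an arbitrary positive exponent. The Lipschitz requirement in (H1) is additional, while (H2) asks for no Hölder regularity.

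**Theorem 1.** *Let $J\ge2$, $0\le\gamma\le e^{-2}$ and $k=\min\{J,\log(1/\gamma)\}$.*

*(i) If a convex score has accuracy $\varepsilon$ with margin $\gamma$ on $\mathcal F_0$, then $\varepsilon\ge c\varrho(J,k)$.*

*(ii) There is a nonrandomised statistic $T$ such that $|z-T|$ has accuracy $C\varrho(J,k)$ with margin $\gamma$ on the atomless laws of $\mathcal F$. With randomisation, this holds on all of $\mathcal F$.*

*(iii) If a score of the form $(z-T)^2$ has accuracy $\varepsilon$ with margin $\gamma$ on $\mathcal F_0$, then $\varepsilon\ge c/\sqrt{Jk}$.*

Taking $\gamma=0$ gives the following statement.

**Corollary 1.** *Over $\mathcal F_0$, or over the atomless laws of $\mathcal F$, the smallest worst-case distance between ES and the medians of an estimator based on $J$ i.i.d. observations has exact order $1/(J\log J)$. The worst-case mean bias of an integrable estimator is at least $c/J$.*

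To measure the systematic error of the nearest-curve criterion, let $\widehat\delta_n$ be any measurable minimiser of
$$\delta\longmapsto\sum_{l=1}^M\big|CES_p(x_l)+\delta-T(\mathbf Y_n(x_l))\big|.\tag{6}$$
An ideal criterion would select $\delta=0$.

**Theorem 2.** *Fix $J\ge2$ and $M\ge3000$, and put $k=\min\{J,\log M\}$.*

*(i) There is a statistic $T$, depending only on $p,J,M$, such that under (H1)–(H4),*
$$\limsup_{n\to\infty}\mathbb P\big(|\widehat\delta_n|>C\varrho(J,k)\big)\le2e^{-\sqrt M/2}.$$

*(ii) For every statistic $T$ there is $F\in\mathcal F_0$ such that, for i.i.d. pairs satisfying (H1) with $Y\sim F$ independent of $X$,*
$$\liminf_{n\to\infty}\mathbb P\big(|\widehat\delta_n|\ge c\varrho(J,k)\big)\ge1/3 .$$

The proofs use Lemmas 1–6, which are stated at the end of this section.

**Proof of Theorem 1.** Lemmas 4 and 5 give $\varepsilon\sqrt{J/k}\ge c/(k\log k)$ for a convex score, and $\varepsilon\sqrt{J/k}\ge c/k$ for a squared error. This proves (i) and (iii).

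For (ii), suppose first that $\zeta$ in (5) is an independent uniform variable on $[-1,1]$. With $Z_\pm$ as in Lemma 3,
$$T\le ES(F)\pm\varepsilon_0\iff\zeta\le\pm Z_\pm/(4K).$$
For every real $z$, we have $|2\mathbb P(\zeta\le z)-1-z|\le z^2$. Therefore
$$\pm\,\mathbb EV(ES(F)\pm\varepsilon_0)\ge\frac{\mathbb EZ_\pm}{4K}-\frac{\mathbb EZ_\pm^2}{16K^2}\ge\frac1{16K}.$$
If $F$ is atomless, the ordering of $B_7$ is uniform and independent of the other blocks. Using it for $\zeta$ changes the left side by at most $1/m!$.

Choose $q=\lfloor c_1k\rfloor$ with $c_1=\min\{1/14,1/(2C_1)\}$. For $k$ above a constant $k_0$, we have $2\le q\le m$, $K\le e^{k/2}$ and $m!\ge e^J\ge e^k$. Enlarging $k_0$ gives
$$\frac1{16K}-\frac1{m!}>e^{-k}\ge\gamma,\qquad\varepsilon_0\le C\varrho(J,k).$$

For $k\le k_0$, let $T$ be the empirical version of (4), divided by $p$ and computed from all $J$ responses. Then $\|T-ES(F)\|_2\le3/(2p\sqrt J)$. By Chebyshev's inequality, it has accuracy $4/(p\sqrt J)\le C\varrho(J,k)$ with margin $1/2$. □

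**Proof of Theorem 2.** (i) Take $T$ and its accuracy $\varepsilon$ from Theorem 1(ii), with $\gamma=M^{-1/4}$. Then $\varepsilon\le C\varrho(J,k)$. By dominated convergence, $T$ is continuous at each vector with distinct coordinates. By Lemma 6, the residuals $T(\mathbf Y_n(x_l))-CES_p(x_l)$ therefore converge jointly in law to independent variables $E_l$. These satisfy
$$\mathbb P(E_l\ge2\varepsilon)\le\frac{1-\gamma}2,\qquad\mathbb P(E_l\le-2\varepsilon)\le\frac{1-\gamma}2 .$$

If $|\widehat\delta_n|>2\varepsilon$, at least half of the residuals lie in one of these two closed half-lines. The portmanteau theorem and Hoeffding's inequality bound the upper limit of this probability by $2e^{-M\gamma^2/2}$.

(ii) Apply Theorem 1(i) with $\gamma=1/M$, taking $\varepsilon$ equal to half its lower bound. For some $F\in\mathcal F_0$, one of the events $\{T>ES(F)+\varepsilon\}$ and $\{T\le ES(F)-\varepsilon\}$ has probability at least $(1-1/M)/2$.

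Compare with a fair binomial variable by Pinsker's inequality. The event occurs in more than half of $M$ independent groups with probability at least
$$\tfrac12-\tfrac1{2\sqrt M}-\tfrac1{\sqrt{2M}}>\tfrac13,$$
and then $|\widehat\delta_n|\ge\varepsilon$. By (H1), the $M$ sets of neighbours are disjoint with probability tending to one. Given this, their responses are i.i.d. with law $F$. □

**Lemma 1.** *Let $\chi_1,\dots,\chi_{2m}$ be i.i.d. with mean $a$ and $|\chi_i|\le\sqrt{mq}/2$. Then*
$$|\mathbb EH-a_+|\le\frac C{\log q}\,e^{2a+|a|},\qquad\|H-a_+\|_2\le e^{Cq}e^{2a+|a|}.$$

**Lemma 2.** *Let $\Delta=L-\min L$, let $\ell$ be the length of $\{\Delta\le1/b\}$, and put $a=b\theta L'(s)/8$. Then*
$$\iiint e^{-b\Delta(t)-b\Delta(t')}\,\frac{e^{2a+|a|}}{|\theta|}\,ds\,dt\,dt'\le C\ell^2 .$$

**Lemma 3.** *There are $C_0,C_1$, depending only on $p$, such that for all $2\le q\le m$ and $F\in\mathcal F$, the variables*
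$$Z_\pm=\pm\frac{(ES(F)\pm\varepsilon_0)W-N}{\varepsilon_0W'}$$
*satisfy $\mathbb EZ_\pm\ge1/2$ and $\mathbb EZ_\pm^2\le K$.*

**Lemma 4.** *Under the hypothesis of Theorem 1(i), put $d=\lceil50k\rceil$. There are a number $\eta\le C\varepsilon\sqrt{J/k}$ and real functions $g(u,r)$ and $v(z;u,r)$, for $z\in\mathbb R$ and $(u,r)\in[-1,1]^2$, such that $|u|\le g(u,r)\le3|u|$ and:*

*(P1) $v(z;\cdot,\cdot)$ is a polynomial of degree at most $d$;*

*(P2) $v(\cdot;u,r)$ is nondecreasing and right-continuous, and its Stieltjes measures satisfy $\mu_{u,r}\le e^{d(|u-u'|+|r-r'|)}\mu_{u',r'}$;*

*(P3) $v(r-g(u,r)-\eta;u,r)<0<v(r-g(u,r)+\eta;u,r)$.*

*For a squared error, one can also arrange:*

*(P4) each $\mu_{u,r}$ has a Lebesgue density between $1/2$ and $2$.*

**Lemma 5.** *For $d\ge100$ and $g$ as above, (P1)–(P3) imply $\eta\ge c/(d\log d)$. Together with (P4), they imply $\eta\ge c/d$.*

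**Lemma 6.** *Under (H1)–(H4), $(\mathbf Y_n(x_l))_{l\le M}$ converges in law to $\bigotimes_l(F^{x_l})^{\otimes J}$.*

## 4. A Comparison with the Empirical Pilot

Consider the density
$$f_0=3(1-p)\mathbf 1_{[0,1/3]}+3p\,\mathbf 1_{[2/3,1]}.\tag{7}$$
Both $t=1/3$ and $t=2/3$ attain the minimum in (2). Let $T_0$ be the empirical ES of $J$ responses. Then $p\sqrt J(T_0-ES)$ is at most the smaller of the centred, normalised sample means of $(Y-1/3)_+$ and $(Y-2/3)_+$.

These two variables converge to a nondegenerate centred Gaussian pair, whose minimum is negative with probability greater than $1/2$. Hence, for large $J$, every median of $T_0$ is below $ES-c/\sqrt J$. On this law, the absolute error with the empirical pilot rewards an underestimate of risk, however many groups are used.

**Table 1.** Order of the worst-case accuracy on $\mathcal F_0$.

| Criterion | Margin $0$ | Margin $e^{-k}$, $2\le k\le J$ |
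|---|---|---|
| Absolute error, empirical pilot | at least $J^{-1/2}$ | at least $J^{-1/2}$ |
| Squared error, any pilot | at least $J^{-1}$ | at least $(Jk)^{-1/2}$ |
| Absolute error, best pilot | $(J\log J)^{-1}$ | $(Jk)^{-1/2}/\log k$ |
| Best convex score | $(J\log J)^{-1}$ | $(Jk)^{-1/2}/\log k$ |

## 5. Conclusions

Among convex criteria based on $J$ responses, the absolute error used in [1] has the optimal order of accuracy at every margin $\gamma\le e^{-2}$, provided the pilot is chosen well. The squared error loses at least a factor $\log k$.

The lower bounds concern convex scores that treat each group separately and receive no VaR forecast. They do not cover a pilot that imports a VaR estimate from the whole sample, as the pilot of [1] does. The pilot (5) is widely dispersed and its constants are large, so no practical gain is claimed for small $J$. Theorem 2 concerns a common shift at fixed curves. An oracle inequality for the selected bandwidth, and the sharp dependence on $p$, are left for future work.

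## Appendix A

We use two classical facts.

**Lemma A1.** *Let $Q$ be a polynomial of degree at most $d$, let $\omega\in\mathbb C$ and $s>0$, and let $\Gamma$ be a standard Cauchy variable. Then*
$$|Q(\omega)|\le(1+2|\omega|/s)^d\max_{[-s,s]}|Q|,\tag{A1}$$
$$\log|Q(\omega)|\le\mathbb E\log\big|Q(\operatorname{Re}\omega+|\operatorname{Im}\omega|\,\Gamma)\big|.\tag{A2}$$

The first follows from Bernstein's lemma, and the second is the Poisson inequality for a half-plane; see [19].

**Proof of Lemma 1.** Fourier inversion gives
$$a_+e^{-2a}=\frac1{2\pi}\int_{\mathbb R}\frac{e^{ia\xi}}{(2+i\xi)^2}\,d\xi .$$
The range $|\xi|>(\log q)/\pi$ contributes at most $1/\log q$.

The map $(4/\pi)\operatorname{artanh}$ sends the unit disc onto the strip $|\operatorname{Im}\xi|<1$. Cauchy's estimate therefore gives $|P_j(a)|\le e^{|a|}$ for real $a$. On the remaining range, $\omega=\tanh(\pi\xi/4)$ satisfies $|\omega|\le1-q^{-1/2}$, so $\sum_{j>q}|\omega|^j\le\sqrt q\,e^{-\sqrt q}$. Hence
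$$|R(a)-a_+e^{-2a}|\le\frac C{\log q}\,e^{|a|},\qquad a\in\mathbb R.\tag{A3}$$

We have $\mathbb EH=R(a)(1+2a/m)^m$. Since $|2a|\le m$,
$$0\le e^{2a}-(1+2a/m)^m\le4a^2e^{2a}/m .$$
Thus $|\mathbb EH-a_+|\le Ce^{2a+|a|}/\log q+4a_+^3/m$, which proves the first bound.

Let $G_j$ be the average of the products of $j$ distinct variables among $\chi_1-a,\dots,\chi_m-a$. A symmetric multi-affine polynomial is determined by its diagonal, so
$$\widehat R=\sum_{j\le q}\frac{R^{(j)}(a)}{j!}G_j,\qquad\|G_j\|_2^2=\frac{\mathrm{Var}(\chi_1)^j}{\binom mj}\le q^{2j}.$$
Cauchy's estimate on the circle of radius $q$ about $a$, together with (A1) and (A3), gives $q^j|R^{(j)}(a)|/j!\le C3^qe^{|a|+q}$. Thus $\|\widehat R\|_2\le e^{Cq+|a|}$.

The other factor of $H$ is independent of $\widehat R$. Its second moment is at most $(1+4a/m+q/m)^m\le e^{4a+q}$. Since $a_+\le e^{2a+|a|}$, the second bound follows. □

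**Proof of Lemma 2.** Convexity gives
$$\theta L'(s)\le\Delta(s+\theta)-\Delta(s)\le\Delta(t)+\Delta(t').$$
Since $2a+|a|=4a_+-|a|$, the integrand is at most $\widetilde w(t)\widetilde w(t')e^{-|a|}/|\theta|$, where $\widetilde w=e^{-b\Delta/2}\le1$.

The set $I=\{\Delta\le1/b\}$ is an interval containing a zero of $\Delta$. Outside $I$, convexity gives $|L'|\ge1/(b\ell)$. Consequently $\widetilde w(t)\le e^{-\mathrm{dist}(t,I)/(2\ell)}$ and $\int\widetilde w\le5\ell$.

With $\bar t=(t+t')/2$, we have
$$|\theta|=|s-\bar t|+\tfrac12|t-t'|\ge\sqrt{|s-\bar t|\,|t-t'|}.$$
For $s\notin I$, we also have $|a|\ge|s-\bar t|/(8\ell)$. Integrating separately over $I$ and its complement yields
$$\int_0^1\frac{e^{-|a|}}{|\theta|}\,ds\le C\sqrt{\frac{\ell}{|t-t'|}} .$$
Splitting at $|t-t'|=\ell$ gives $\int\widetilde w(t)|t-t'|^{-1/2}dt\le9\sqrt\ell$. Integration against $\widetilde w(t')$ completes the proof. □

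**Proof of Lemma 3.** Put $w(t)=\mathbb E\widehat w_j(t)=(1-bL(t)/m)^m$, $w_*=\max w$ and $\overline W=\mathbb EW$. Since $b/m\le1/2$,
$$e^{-2b\Delta}\le w/w_*\le e^{-b\Delta},\qquad\overline W\ge e^{-4}w_*^2\ell^2.\tag{A4}$$

Each factor of $\widehat w_j/w$ has mean one, is at least $1/2$, and differs from one by at most $2b/m$. Taylor's formula gives
$$\mathbb E(\widehat w_j/w)^{\pm2}\le(1+Cb^2/m^2)^m\le e^{Cq}.$$
Jensen's inequality for the probability density $w/\int w$ then yields
$$\|W\|_2\le e^{Cq}\,\overline W,\qquad\|1/W'\|_2\le e^{Cq}/\overline W.\tag{A5}$$

With $a$ as in Lemma 2, we have the identity $L'(s)_+=L'(s)\mathbf 1_{\theta<0}+8a_+/(b|\theta|)$. By (4),
$$A(t,t')-p\,ES(F)=\widehat\tau-\tau-\int_0^1\Big((\widehat L'-L')(s)\mathbf 1_{\theta<0}+\frac{8(H_{s,\theta}-a_+)}{b|\theta|}\Big)ds .$$
The errors $\widehat\tau-\tau$ and $(\widehat L'-L')(s)$ are centred, with $L^2$ norm at most $m^{-1/2}=\sqrt q/(2b)$. Moreover, $A$, $\widehat w_1$ and $\widehat w_2$ are independent. Lemmas 1 and 2, (A4) and Minkowski's inequality give, for $D=N-ES(F)W$,
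$$|\mathbb ED|\le\frac{C\,\overline W}{b\log q},\qquad\|D\|_2\le\frac{e^{Cq}\,\overline W}{b}.$$

Choose $C_0\ge1$ so that $|\mathbb ED|\le\varepsilon_0\overline W/2$. In $Z_\pm=(\varepsilon_0W\mp D)/(\varepsilon_0W')$, the numerator and denominator are independent, and $\mathbb E(1/W')\ge1/\overline W$. Hence $\mathbb EZ_\pm\ge1/2$. By (A5), $\mathbb EZ_\pm^2\le e^{C_1q}$ for a suitable $C_1$. □

**Proof of Lemma 4.** *A family with a corner.* Take $f_0$ from (7), and put
$$f_2(y)=324\,(y-\tfrac56)\mathbf 1_{[2/3,1]}(y),\qquad f_1=3\,\mathbf 1_{[2/3,1]}-3\,\mathbf 1_{[0,1/3]}-f_2/3 .$$
Both functions have integral zero. Also, $\int(y-\frac12)_+f_1=0$ and $\int(y-\frac12)_+f_2=1$.

Choose $\alpha=\alpha(p)>0$ so that $\varphi_1=6\alpha f_1/f_0$ and $\varphi_2=\alpha f_2/f_0$ are bounded by $1/8$ in modulus on the support of $f_0$. With $\sigma=\sqrt{k/J}\le1$, let $F_{u,r}\in\mathcal F_0$ have density $f_0(1+\sigma u\varphi_1+\sigma r\varphi_2)$.

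For this law, $L(1/2)=5p/6+\alpha\sigma r$, and $L$ has slope $-6\alpha\sigma u$ on $(1/3,2/3)$. The endpoints of this interval bound $\min L$ from above, and the tangent at $1/2$ bounds it from below. Therefore
$$ES(F_{u,r})=\frac56+\frac{\alpha\sigma}p\big(r-g(u,r)\big),\qquad|u|\le g(u,r)\le3|u| .$$

*Reducing the degree.* The likelihood ratio with respect to $F_{0,0}^{\otimes J}$ is
$$\Lambda(u,r)=\prod_{i\le J}\big(1+\sigma u\varphi_1(Y_i)+\sigma r\varphi_2(Y_i)\big).$$
If $k=J$, set $\widetilde\Lambda=\Lambda$ and let $G$ be the whole sample space. The degree of $\Lambda$ and the partial derivatives of $\log\Lambda$ on $[-1,1]^2$ are then bounded by $d$.

If $k<J$, let $\widetilde\Lambda$ be the Taylor polynomial of $\Lambda$ of total degree $d$, and put
$$G=\Big\{\sigma\Big|\sum_i\varphi_j(Y_i)\Big|\le k\text{ for }j=1,2\Big\}.$$
Under $F_{u,r}$, the two scaled sums have means at most $k/32$ in modulus. Hoeffding's inequality gives $\mathbb P_{u,r}(G^c)\le4e^{-8k}$.

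Recall that $|\log(1+\omega)-\omega|\le|\omega|^2$ for $|\omega|\le1/2$. On $G$, this gives $|\log\Lambda|\le5k$ for complex $|u|,|r|\le2$. For $|u|,|r|\le3/2$, the homogeneous part of $\Lambda$ of degree $j$ is thus at most $e^{5k}(3/4)^j$ in modulus. Hence, on this smaller polydisc,
$$|\widetilde\Lambda/\Lambda-1|\le3e^{10k}(3/4)^d\le e^{-2k},\qquad|\log\widetilde\Lambda|\le6k .$$
On $G$, the function $\widetilde\Lambda$ is therefore positive on $[-1,1]^2$. By Cauchy's estimate, the partial derivatives of its logarithm are at most $12k\le d$ there. Moreover, under $F_{u,r}^{\otimes J}$,
$$\|\mathbf 1_G\widetilde\Lambda/\Lambda-1\|_2\le2e^{-4k}+e^{-2k}\le e^{-k}=\gamma.\tag{A6}$$

*Conclusion.* In both cases, define
$$v(z;u,r)=\mathbb E_{0,0}\Big[V\Big(\frac56+\frac{\alpha\sigma}pz\Big)\mathbf 1_G\widetilde\Lambda(u,r)\Big],\qquad\eta=\frac{p\varepsilon}{\alpha\sigma}.$$
Property (P1) is immediate. Property (P2) follows because $V$ is right-continuous with nonnegative increments and $\log\widetilde\Lambda$ is $d$-Lipschitz in each variable. Property (P3) is (3) when $k=J$. When $k<J$, it follows from (3), (A6) and the Cauchy–Schwarz inequality.

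For a squared error, $\mu_{u,r}$ has the constant density $(2\alpha\sigma/p)\,\mathbb E_{0,0}[\mathbf 1_G\widetilde\Lambda(u,r)]$. The expectation is within $e^{-k}$ of one. Dividing $v$ by $2\alpha\sigma/p$ gives (P4). □

**Proof of Lemma 5.** Put $h=1/(d\log d)$ in general, and $h=1/d$ under (P4). We may assume $\eta\le h$. We shall construct a polynomial $Q$ of degree at most $d$ such that
$$|Q(u)|\le C(|u|+\eta)e^{\beta|u|}\quad(|u|\le\tfrac1{16}),\qquad Q(\pm s)\ge cs\quad(2\eta\le s\le h),\tag{A7}$$
with $\beta=Cd$ in general, and $\beta=0$ under (P4).

Monotonicity and (P3) give, for $s\ge\eta$,
$$|v(r;u,r)|\le\mu_{u,r}([r-3|u|-\eta,\,r+\eta]),\qquad v(r;\pm s,r)\ge\mu_{\pm s,r}((r-s+\eta,\,r]).\tag{A8}$$
Under (P4), $Q(u)=v(0;u,0)$ therefore satisfies (A7). In general the measures may be very uneven, and the next two steps average over $r$.

*Step 1: a growth bound.* Define a measure $\nu$ on $[-1,1)$ by $\nu=\mu_{0,j/d}$ on $[j/d,(j+1)/d)$. By (P2), for every Borel set $E\subset[-1,1)\cap[r-t,r+t]$,
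$$e^{-1-d(|u|+t)}\nu(E)\le\mu_{u,r}(E)\le e^{1+d(|u|+t)}\nu(E).\tag{A9}$$

For $|r|\le1/16$, (P3) gives
$$|v(0;0,r)|\le\mu_{0,r}([-\tfrac18,\tfrac18])\le e^{Cd}\nu([-\tfrac18,\tfrac18]).$$
By (A1), the last bound also holds for $|v(0;0,\pm1)|$, with a larger $C$. On the other hand, (P3) gives
$$v(0;0,-1)\ge\mu_{0,-1}([-\tfrac34,0]),\qquad-v(0;0,1)\ge\mu_{0,1}((0,\tfrac34]).$$
Using (A9) again, we obtain an absolute constant $C_2$ such that
$$\nu([-\tfrac34,\tfrac34])\le e^{C_2d}\,\nu([-\tfrac18,\tfrac18]).$$

*Step 2: averaging.* Put $\psi(z)=e^{-8C_2d|z|}$ and $D=\int_{[-1/4,1/4]}\psi\,d\nu$. By (P3) at $u=r=0$, we have $D>0$. Step 1 gives
$$\int_{1/4<|z|\le3/4}\psi\,d\nu\le e^{-C_2d}\nu([-\tfrac18,\tfrac18])\le D .$$
Define the polynomial
$$Q(u)=\frac1D\int_{-1/2}^{1/2}v(r;u,r)\,\psi(r)\,dr .$$

For $|u|\le1/16$ and $|r|\le1/2$, the first interval in (A8) lies in $[-3/4,3/4]$. On it, the ratios between $\mu_{u,r}$ and $\nu$, and between $\psi(r)$ and $\psi(z)$, are at most $Ce^{Cd|u|}$ in either direction, because $d\eta\le1$. Fubini's theorem yields
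$$|Q(u)|\le\frac{Ce^{Cd|u|}(3|u|+2\eta)}{D}\int_{[-3/4,3/4]}\psi\,d\nu .$$
This is the first part of (A7).

For $2\eta\le s\le h$, the same ratios are bounded by constants. Each $z\in[-1/4,1/4]$ belongs to $(r-s+\eta,r]$ for a set of $r\in[-1/2,1/2]$ of length $s-\eta\ge s/2$. The second part of (A8) now gives $Q(\pm s)\ge cs$.

*Step 3: a bound on the curvature.* By (A7) and (A1), for all real $t$,
$$\log\frac{|Q(t)|}{h}\le C+\log\Big(1+\frac{|t|}h\Big)+\beta\min(|t|,1)+d\log(1+32|t|)\,\mathbf 1_{|t|>1/16}.$$
The right side increases with $|t|$. For $|\omega|\le h$, the argument of $Q$ in (A2) has modulus at most $h(1+|\Gamma|)$. Taking expectations term by term gives
$$\log\frac{|Q(\omega)|}h\le C+C\beta h\log(1/h)+Cdh .$$
For both choices of $(h,\beta)$, this is bounded by a constant. Cauchy's estimate then gives $|Q''|\le C/h$ on $[-h/2,h/2]$.

Consequently, for $2\eta\le s\le h/2$,
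$$2cs-C\eta\le Q(s)+Q(-s)-2Q(0)\le Cs^2/h .$$
Take $s$ to be a sufficiently small constant multiple of $h$. Either $\eta>s/2$, or the display gives $C\eta\ge cs$. In both cases, $\eta$ is at least a constant multiple of $h$. □

**Proof of Lemma 6.** We use the classical blocking argument for Poisson limits. Let $\Pi_{n,l}$ be the point process with points $(nU_{i,l},\arctan Y_i)$, $i\le n$. Take nonnegative, compactly supported Lipschitz functions $f_l$ on $[0,\infty)\times[-\pi/2,\pi/2]$, and put
$$\Psi_i=1-\exp\Big(-\sum_lf_l(nU_{i,l},\arctan Y_i)\Big).$$

By (H1), each $U_{i,l}$ is uniform, and $\Psi_i$ is an $O(n)$-Lipschitz function of $(X_i,Y_i)$. The $l$th term vanishes unless $X_i$ lies in a ball shrinking to $x_l$, and these balls are eventually disjoint. Thus (H2) and (H3) give
$$n\,\mathbb E\Psi_1\to\Theta:=\sum_l\iint\big(1-e^{-f_l(s,\arctan y)}\big)\,ds\,F^{x_l}(dy),\qquad\sup_{i\ne j}\mathbb E\Psi_i\Psi_j=O(n^{-1-\kappa}).$$

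Split $\{1,\dots,n\}$ into blocks of length $n_1=\lceil\log^3n\rceil$, separated by gaps of length $\lceil\log^2n\rceil$. Removing the $o(n)$ indices outside complete blocks changes $\mathbb E\prod_i(1-\Psi_i)$ by $o(1)$. By (1) and (H4), factorising the expectation over the blocks costs
$$O\Big(n^4\max_{|i-j|\ge\log^2n}\lambda_{i,j}\Big)=o(1).$$

By Bonferroni's inequalities, each block contributes $1-n_1\mathbb E\Psi_1+O(n_1^2n^{-1-\kappa})$. Hence $\mathbb E\prod_i(1-\Psi_i)\to e^{-\Theta}$. Uniform approximation extends this limit to continuous, compactly supported $f_l\ge0$.

Convergence of Laplace functionals implies convergence in law [20]. The $\Pi_{n,l}$ therefore converge jointly to independent unit-rate Poisson processes, whose marks are i.i.d. copies of $\arctan Y$ under $F^{x_l}$. The limits almost surely have distinct first coordinates, so reading off their first $J$ marks is almost surely continuous. Applying $\tan$ proves the lemma. □

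## References

1. Ait-Hennani, L.; Kaid, Z.; Laksaci, A.; Rachdi, M. Nonparametric estimation of the expected shortfall regression for quasi-associated functional data. *Mathematics* **2022**, *10*, 4508.
2. Gneiting, T. Making and evaluating point forecasts. *J. Am. Stat. Assoc.* **2011**, *106*, 746–762.
3. Fissler, T.; Ziegel, J.F. Higher order elicitability and Osband's principle. *Ann. Stat.* **2016**, *44*, 1680–1707.
4. Bayer, S.; Dimitriadis, T. Regression-based expected shortfall backtesting. *J. Financ. Econom.* **2022**, *20*, 437–471.
5. Wang, R.; Yu, J. E-backtesting expected shortfall without value-at-risk forecasts under time-series models. arXiv:2610.17681.
6. Casalaina-Martin, S.; Frongillo, R.; Morgan, T.; Waggoner, B. Multi-observation elicitation. arXiv:1706.01394.
7. Frongillo, R.; Mehta, N.A.; Morgan, T.; Waggoner, B. Multi-observation regression. arXiv:1802.09680.
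8. Bartl, D.; Eckstein, S. Optimal nonparametric estimation of the expected shortfall risk. arXiv:2405.00357.
9. Hirano, K.; Porter, J.R. Impossibility results for nondifferentiable functionals. *Econometrica* **2012**, *80*, 1769–1790.
10. Bernstein, S. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* **1914**, *37*, 1–57.
11. Lepski, O.; Nemirovski, A.; Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* **1999**, *113*, 221–253.
12. Cai, T.T.; Low, M.G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Stat.* **2011**, *39*, 1012–1041.
13. Freud, G.; Giroux, A.; Rahman, Q.I. Sur l'approximation polynomiale avec poids $\exp(-|x|)$. *Can. J. Math.* **1978**, *30*, 358–372.
14. Lubinsky, D.S. Jackson and Bernstein theorems for the weight $\exp(-|x|)$ on $\mathbb R$. *Isr. J. Math.* **2006**, *153*, 193–219.
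15. Bizeul, P.; Klartag, B. Polynomial approximation in $L^2$ of the double exponential via complex analysis. Preprint, 2025.
16. Bulinski, A.; Suquet, C. Normal approximation for quasi-associated random fields. *Stat. Probab. Lett.* **2001**, *54*, 215–226.
17. Douge, L. Nonparametric regression estimation for quasi-associated Hilbertian processes. arXiv:1805.02422.
18. Rockafellar, R.T.; Uryasev, S. Conditional value-at-risk for general loss distributions. *J. Bank. Financ.* **2002**, *26*, 1443–1471.
19. Ransford, T. *Potential Theory in the Complex Plane*; Cambridge University Press: Cambridge, UK, 1995.
20. Resnick, S.I. *Extreme Values, Regular Variation, and Point Processes*; Springer: New York, NY, USA, 1987.
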